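# Testing Asset Pricing Models after Selecting Them: A Rerun Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor models are routinely selected and tested on the same sample, so passing an alpha test need not indicate efficiency. This paper shows that the sample that selects a model can also certify it, whatever the selection algorithm. The test perturbs the alphas of the unselected assets and reruns the algorithm. With $N$ assets, $T$ Gaussian observations and an arbitrary unknown covariance matrix, it detects a shortfall in squared Sharpe ratio of order $\sqrt N/T$. This is the optimal rate for a model specified in advance, and it does not depend on the number $k$ of selected factors. For consistent algorithms, the test also attains the optimal limiting power. Every test that ignores the algorithm needs a shortfall of order $k\log(N/k)/T$. Certifying arbitrary supersets of the optimal model is strictly harder and can require order $N^{2/3}/T$.

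## 1 Introduction

A central goal of asset pricing is to find a few traded factors that attain the maximal Sharpe ratio of all assets under study. Such a model is efficient, and it leaves every other asset with zero alpha (Barillas and Shanken, 2017). The GRS test of Gibbons, Ross and Shanken (1989) evaluates this property for a model given in advance.

In practice, models are chosen from the data. Feng, Lan, Wang and Zhang (2026, hereafter FLWZ) add and remove factors stepwise, treat the unselected factors as test assets, and let an alpha test decide when to stop. The reported model therefore passes that test by construction. Their consistency theorems assume that a small efficient model with strong factors exists, which is itself in dispute (Kozak, Nagel and Santosh, 2020).

What researchers need is a certificate with two properties. It should be issued when the algorithm finds the smallest efficient model. It should be withheld when the selected model is materially inefficient, whatever the true means and covariances. We construct such a certificate for every selection algorithm, with no holdout sample and no loss in the detection rate.

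### 1.1 Our Methodology

We hold the sample moments of the selected factors fixed, move the alphas of the unselected assets slightly in random directions, and rerun the algorithm. The model is certified if it fits well and if the moves that reproduce it surround the observed data.

The reason this works is a counting argument. If the true alphas are large, the likelihood rises steeply in some unknown direction. When the reproducing moves surround the data, some of them point in that direction. Samples that falsely certify a model are then much less likely than samples that select it. The selection events of different models are disjoint, so this comparison can be summed over all models without a multiplicity correction.

**Contribution and comparison with existing methods.** Simultaneous inference (Berk et al., 2013) covers every algorithm but pays for the number of models. Theorem 3 shows that no test avoids this cost without using the algorithm. Sample splitting and randomization (Tian and Taylor, 2018) change the selection, so they do not test the model chosen on the full sample.

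Conditional selective inference controls errors given the selected model (Fithian, Sun and Taylor, 2014; Neufeld, Perry and Witten, 2026). The closest work is Fithian et al. (2015), who give goodness-of-fit tests along a stepwise path, and Markovic, Taylor and Taylor (2019), who learn selection probabilities by rerunning a black box. We borrow the idea of conditioning on sufficient statistics from this literature. It does not provide a detection rate for general algorithms, and its intervals can have infinite expected length (Kivaranovic and Leeb, 2021). To our knowledge, ours is the first test of an arbitrarily selected model that attains the rate for a prespecified one.

### 1.2 Theoretical Findings

First, a unanimous rerun test has asymptotically no larger a false certification probability than the optimal test of a prespecified model. This holds uniformly over algorithms, means and covariance matrices. When the algorithm is consistent, the optimal model is certified with the nominal probability (Theorem 1).

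Second, consistency can be dropped. A balanced rerun test controls both errors at the rate $\sqrt N/T$ for every algorithm, in finite samples and with $O(N)$ reruns. It also covers models that are only approximately efficient (Theorem 2).

Finally, we establish two limits. The test must use the algorithm (Theorem 3), and the guarantee cannot be extended to all supersets of the optimal model at once (Theorem 4). FLWZ's distinction between selection and screening thus corresponds to a polynomial difference in testing rates.

### 1.3 Other Related Literature

High-dimensional alpha tests (Pesaran and Yamagata, 2024; Zhao, Ma and Feng, 2026) concern a given model, for which the $\sqrt N$ boundary is classical (Ingster and Suslina, 2003). Carpentier and Verzelen (2019) test whether some sparse model exists, and their rates depend on its size. Leeb and Pötscher (2005) show that consistent selection alone does not give uniformly valid inference.

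Stability under perturbation has been used for selection (Meinshausen and Bühlmann, 2010), privacy (Thakurta and Smith, 2013) and inference after randomized algorithms (Zrnic and Jordan, 2023). Noisy reruns also estimate the risk of a fitted model (Oliveira, Lei and Tibshirani, 2021), a quantity that includes the error in its $k$ estimated weights. Our use of disjoint regions and smoothing is in the spirit of strong converses in information theory (Liu, van Handel and Verdú, 2020).

Section 2 describes the tests, Section 3 gives their guarantees, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology: Rerun Evaluation

### 2.1 Efficient Models and the Efficiency Gap

**Assumption 1.** The rows of the $T\times N$ matrix $X$ of excess returns are independent $\mathcal N(\mu,\Sigma)$ vectors, $\Sigma$ is positive definite, and $T\ge 2N+8$.

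We impose no sparsity, signal strength or eigenvalue condition. Additional test assets are counted among the $N$ columns and are never selected.

A model is a proper subset $M$ of $\{1,\dots,N\}$. Write $U$ for its complement, $k=|M|$, $d=N-k$ and $n=T-N-2$. Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance, with divisor $T$. Let $\hat s_M=\hat\mu_M^\top\hat\Sigma_{MM}^{-1}\hat\mu_M$ be the model's sample squared Sharpe ratio. The efficiency gap and the GRS noncentrality are

$$\Delta(M)=\mu^\top\Sigma^{-1}\mu-\mu_M^\top\Sigma_{MM}^{-1}\mu_M,\qquad \nu(M)=\frac{T\,\Delta(M)}{1+\hat s_M}.$$

A model is *efficient* if $\Delta(M)=0$. The smallest efficient set of factors, or *optimal model*, is the support of $b=\Sigma^{-1}\mu$. An *algorithm* is any measurable map from $X$ and an independent random seed to a model $\hat M$.

### 2.2 Perturbing the Unselected Assets

Let $\hat G=\hat\Sigma+\hat\mu\hat\mu^\top$, and write $\hat G_{U|M}=\hat G_{UU}-\hat G_{UM}\hat G_{MM}^{-1}\hat G_{MU}$. The standardized sample alphas of model $M$ are

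$$u=(1+\hat s_M)^{1/2}\,\hat G_{U|M}^{-1/2}\big(\hat\mu_U-\hat G_{UM}\hat G_{MM}^{-1}\hat\mu_M\big).\tag{1}$$

This vector lies in the open unit ball of $\mathbb R^d$, and its length determines the GRS statistic:

$$Q(u):=\frac{n\|u\|^2}{1-\|u\|^2}=\frac{nd}{T-N}\,\mathrm{GRS}(M).$$

Let $p(u)$ be the usual GRS $p$-value.

Given another point $u^*$ in the ball, solve (1) for a new mean vector $\mu^*$, keeping $\hat G$ and $\hat\mu_M$ fixed. The sample

$$X^*=\mathbf 1\mu^{*\top}+(X-\mathbf 1\hat\mu^\top)\hat\Sigma^{-1/2}(\hat G-\mu^*\mu^{*\top})^{1/2}$$

has mean $\mu^*$ and second moment $\hat G$. We say that $u^*$ *reproduces* $M$ if the algorithm, with its original seed, returns $M$ on $X^*$.

### 2.3 The Two Tests

Both tests use the vector $u$ of the selected model $\hat M$, a level $\lambda\in(0,1)$ and $B$ reruns. All random draws are independent.

**Algorithm 1: Unanimous rerun evaluation (URE).**

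1. If $p(u)\le\lambda$, do not certify.
2. Otherwise, for $i\le B$, draw $w_i\sim\mathcal N(0,I_d)$ and $p_i$ uniform on $(0,\lambda)$. Move from $u$ in direction $w_i$ to the point $u_i^*$ with $p(u_i^*)=p_i$.
3. Certify if every $u_i^*$ reproduces $\hat M$.

In words, URE asks whether the algorithm would have chosen the same model had that model failed the GRS test.

The second test tolerates unstable algorithms. It uses a tolerance $\rho\in[\sqrt N,N]$ and positive constants $K,\tau,L,\kappa$.

**Algorithm 2: Balanced rerun evaluation (BRE).**

1. Put $\delta_0=\tau/(n\rho)$. For $i\le B$, draw $\delta_i$ log-uniformly on $[e^{-L}\delta_0,\delta_0]$, then $t_i$ exponential with mean $\delta_i$, and $w_i\sim\mathcal N(0,I_d)$. Set $u_i^*=u+\sqrt{t_i}\,w_i$.
2. Set $I_i=1$ if $\|u_i^*\|<1$, $Q(u_i^*)\le d+K\rho$ and $u_i^*$ reproduces $\hat M$. Otherwise set $I_i=0$.
3. Compute $\hat q=B^{-1}\sum_iI_i$ and $\hat m=B^{-1}\sum_iI_iw_i$. Certify if $\hat q\ge2\kappa$ and $\|\hat m\|\le\kappa^2/8$.

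BRE needs only a small share of the reruns to succeed, provided that their directions nearly cancel.

## 3 Guarantees for Selected Models

Assumption 1 holds throughout. Let $z_\lambda$ be the upper $\lambda$-quantile of the standard normal distribution $\Phi$.

**Theorem 1 (Optimal Power).** *Fix $\lambda\in(0,1)$ and $h>0$.*

*(i) For every algorithm and every efficient model $M$, URE satisfies*

$$P(\hat M=M,\ \text{certified})\ge1-\lambda-(1+B/\lambda)\,P(\hat M\ne M).$$

*(ii) Suppose $N/T\to0$, $B\to\infty$ and $d_0\to\infty$. With $d=N-|\hat M|$, URE satisfies*

$$\limsup\ \sup\ P\big(\text{certified},\ \nu(\hat M)\ge h\sqrt{2d}\,\big)\le\Phi(z_\lambda-h).$$

*The supremum is over all $\mu$, all $\Sigma$ and all algorithms that leave at least $d_0$ assets unselected.*

*(iii) This bound is optimal even for a prespecified $M$ and known $\Sigma=I$. Suppose $N/T\to0$ and $d\to\infty$. Any test that certifies $M$ with probability at least $1-\lambda-o(1)$ at $\mu=0$ satisfies*

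$$\liminf\ \sup_\mu P\big(\text{certified},\ \nu(M)\ge h\sqrt{2d}\,\big)\ge\Phi(z_\lambda-h).$$

Appendix A.3 gives the proof. The number of reruns may grow arbitrarily slowly, so for a consistent algorithm the bound in (i) can be made to tend to $1-\lambda$. Part (ii) does not assume consistency. It protects the researcher when the conditions behind a consistency theorem fail.

**Theorem 2 (Certification for Every Algorithm).** *For each $\lambda\in(0,1)$ there are constants $K,\tau,L,\kappa,C$, depending only on $\lambda$, with the following property. For every algorithm, every $(\mu,\Sigma)$ and every $\rho\in[\sqrt N,N]$, BRE with $B\ge CN$ satisfies:*

*(i) $P(\text{certified},\ \nu(\hat M)\ge C\rho)\le\lambda$;*

*(ii) $P(\hat M=M,\ \text{not certified})\le\lambda$ for every model $M$ with $T\Delta(M)\le\rho$.*

Appendix A.4 gives the proof. With $\rho=\sqrt N$, the test rarely refuses the optimal model when the algorithm finds it. Except with probability $\lambda$, a certified model obeys

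$$\Delta(\hat M)\le C\,(1+\hat s_{\hat M})\,\frac{\sqrt N}{T}.$$

Theorem 1(iii) shows that this rate is optimal. The constant $C$ from our proof is very large, so URE is the version intended for applications.

## 4 Limits of Certification

Call a test *blind* if it depends on the data and the reported model, but not on the algorithm. The GRS test, the high-dimensional alpha tests and simultaneous corrections of them are all blind.

**Theorem 3 (Blind Tests).** *Let $\Sigma=I$, $1\le k\le N/8$ and $\epsilon\in(0,1)$. Suppose a blind test certifies every prespecified efficient model with probability at least $1-\lambda$. Then there are an algorithm selecting $k$ factors and a mean with $\|\mu\|\le1$ such that*

$$P\Big(\text{certified},\ T\Delta(\hat M)\ge\frac{\epsilon k}{2}\log\frac N{4k}\Big)\ge1-\lambda-\epsilon-\frac2k.$$

Appendix A.5 gives the proof. When $k$, $N$ and $T$ are proportional, blind tests can certify a gap of constant order. Theorem 2 reduces this to order $T^{-1/2}$.

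Theorem 2(ii) concerns one model at a time. The next result shows that it cannot be strengthened to cover the whole event that $\hat M$ contains the optimal model.

**Theorem 4 (Screening Is Harder than Selection).** *There is an absolute constant $c>0$ such that, for all large $N$ and $\Sigma=I$, some algorithm has the following property. For every test, including tests tailored to that algorithm, there is a mean with $\|\mu\|\le1$ for which*

$$P(\hat M\text{ efficient, not certified})+P\big(\text{certified},\ T\Delta(\hat M)\ge cN^{2/3}\big)\ge c.$$

Appendix A.6 gives the proof.

## 5 Conclusion

A selected factor model can be certified on the sample that selected it, at the rate available for a model specified in advance. For consistent algorithms, the limiting power is unchanged as well. The only additional input is the ability to rerun the algorithm. The same results hold for the $F$-test after variable selection in Gaussian regression (Appendix A.7).

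Two questions remain open. Our proofs use independent Gaussian returns, and we have not extended them to other distributions. We also do not know whether the exponent $2/3$ for screening is sharp.

## Appendix A: Proof of Theorems

### A.1 Notation and Cited Results

For a fixed model $M$, let $\mathcal G_M$ be the $\sigma$-field generated by $\hat G$, $\hat\mu_M$, $H=(X-\mathbf 1\hat\mu^\top)\hat\Sigma^{-1/2}$ and the seed. Together with $u$, these determine $X$. Let $A_M$ be the set of points of the unit ball that reproduce $M$. This set is determined by $\mathcal G_M$, and $\{\hat M=M\}=\{u\in A_M\}$.

Let $\zeta$ be the smallest eigenvalue of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. We use three published results.

**(R1)** (Gibbons, Ross and Shanken, 1989.) Given the returns of the factors in a fixed $M$, the variable $Q(u)$ has the law of $n\chi_d^2(\nu(M))/\chi^2_{n+2}$. The numerator is noncentral and is independent of the denominator.

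**(R2)** (Davidson and Szarek, 2001, Theorem II.13.) For $s>0$, we have $P(\sqrt{T\zeta}\le\sqrt{T-1}-\sqrt N-s)\le e^{-s^2/2}$.

**(R3)** (Stone, 1965.) A sum of $r$ i.i.d. centered nonlattice variables with finite positive variance falls in any fixed interval of positive length with probability at least $c/\sqrt r$, for some $c>0$ and all large $r$.

### A.2 Useful Lemmas

**Lemma 1.** *Given $\mathcal G_M$, the vector $u$ has density $f_\eta(u)\propto e^{\eta^\top u}f_0(u)$, where*

$$f_0(u)\propto(1-\|u\|^2)_+^{n/2},\qquad\eta=T(1+\hat s_M)^{-1/2}\hat G_{U|M}^{1/2}\,b_U.$$

*Moreover, $\eta=0$ if $M$ is efficient, and $\|\eta\|^2\ge\zeta T\nu(M)$ in all cases.*

*Proof.* The centered data matrix is independent of $\hat\mu$, and its law is invariant under orthogonal maps of $\mathbb R^T$ that fix $\mathbf 1$. Hence $H$ is independent of $(\hat\mu,\hat\Sigma)$.

The density of $X$ is proportional to $\exp\{Tb^\top\hat\mu-T\operatorname{tr}(\Sigma^{-1}\hat G)/2\}$. The law of $\hat\mu$ given $\hat G$ is therefore its law under $\mu=0$, tilted by $e^{Tb^\top\hat\mu}$.

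Under $\mu=0$, the law of $X$ is invariant under all orthogonal maps of $\mathbb R^T$. Given $\hat G$, the vector $\hat G^{-1/2}\hat\mu$ is then distributed as $N$ coordinates of a uniform point on the unit sphere of $\mathbb R^T$. So $\hat\mu$ has conditional density proportional to $(1-\hat\mu^\top\hat G^{-1}\hat\mu)_+^{n/2}$. Block inversion and the Sherman–Morrison formula give

$$1-\hat\mu^\top\hat G^{-1}\hat\mu=\frac{1-\|u\|^2}{1+\hat s_M}.$$

By (1), $Tb^\top\hat\mu-\eta^\top u$ is $\mathcal G_M$-measurable. This proves the density formula.

Finally, $\Delta(M)=b_U^\top\Sigma_{U|M}b_U$ and $\hat G\succeq\zeta\Sigma$. Schur complements preserve this order, which gives the remaining claims. ∎

The next lemma replaces the union bound over models.

**Lemma 2.** *For each $M$, take a random move $u\mapsto u^*$, a weight $\omega(u)\ge0$ and a set $R_M$. Suppose that, for a constant $c$,*

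$$\int f_0(u)\,\omega(u)\,P(u^*\in D\mid u)\,du\le c\int_Df_0\quad\text{for all Borel }D\subset R_M.\tag{2}$$

*Define*

$$\mathcal E_M=\omega(u)\,E\big[\mathbf 1\{u^*\in A_M\cap R_M\}\,e^{\eta^\top(u^*-u)}\ \big|\ u,\mathcal G_M\big].$$

*Then $E\,\mathcal E_{\hat M}\le c\,P(u\in R_{\hat M})\le c$, where $u$ on the right is the vector of the selected model.*

*Proof.* Write $f_\eta=e^{\eta^\top u}f_0/Z$. The factor $e^{\eta^\top u}$ cancels when we integrate over $u$, so (2) gives

$$E[\mathcal E_M\mid\mathcal G_M]\le\frac cZ\int_{A_M\cap R_M}e^{\eta^\top v}f_0(v)\,dv=c\,P(\hat M=M,\ u\in R_M\mid\mathcal G_M).$$

Take expectations, sum over $M$, and use $\mathcal E_{\hat M}\le\sum_M\mathcal E_M$. ∎

The following lemma shows that a typical point of an arbitrary set is surrounded by that set. We write $\nabla^2$ for the Laplacian.

**Lemma 3.** *Let $u$ have a compactly supported $C^2$ density $f$, and put $a=\int(\nabla^2f)_+$. Draw $(\delta,t,w)$ as in BRE. For a Borel set $S$, define*

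$$q(u)=P(u+\sqrt t\,w\in S\mid u),\qquad m(u)=E[w\,\mathbf 1_S(u+\sqrt t\,w)\mid u].$$

*Then, for every $x>0$,*

$$P(u\in S,\ q(u)\le x)\le x+\sqrt{2a\delta_0},\qquad E\|m(u)\|^2\le\frac{1+a\delta_0}{L}.$$

*Proof.* Since $\int\nabla^2f=0$, we have $|\int g\,\nabla^2f|\le a$ whenever $0\le g\le1$.

Let $D=\{u\in S:q(u)\le x\}$ and $\pi=\int_Df$. Fix $\delta\le\delta_0$ and put $g(u)=P(u+\sqrt t\,w\in D\mid u,\delta)$. Because $t$ is exponential, $g$ solves the resolvent equation

$$g-\tfrac\delta2\nabla^2g=\mathbf 1_D,$$

and $g\in W^{2,2}_{\rm loc}$. Integrating against $f$ gives $\int gf\ge\pi-a\delta/2$. Integrating against $gf$, and using $g\nabla^2g\le\frac12\nabla^2(g^2)$, gives

$$\int_Dgf\ \ge\ \int g^2f-\frac{a\delta}4\ \ge\ \Big(\int gf\Big)^2-\frac{a\delta}4\ \ge\ \pi^2-2a\delta_0.$$

Now average over $\delta$. Since $D\subset S$, the left side averages to at most $\int_Dqf\le x\pi$. Thus $\pi^2\le x\pi+2a\delta_0$, which proves the first bound.

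For the second bound, let $g_t(u)=E\,\mathbf 1_S(u+\sqrt t\,w)$ for fixed $t$, and put $\psi(t)=\int\|\nabla g_t\|^2f$. The heat equation gives

$$\frac{d}{dt}\int g_t^2f=\frac12\int g_t^2\,\nabla^2f-\psi(t),\qquad\text{so}\qquad\int_0^s\psi\le1+\frac{as}2.$$

Gaussian integration by parts gives $E[w\mathbf 1_S(u+\sqrt t\,w)]=\sqrt t\,\nabla g_t(u)$. The density of $t$ is

$$\frac1L\int_{e^{-L}\delta_0}^{\delta_0}\delta^{-2}e^{-t/\delta}\,d\delta\le\frac{e^{-t/\delta_0}}{Lt}.$$

Jensen's inequality and Fubini's theorem now yield

$$E\|m(u)\|^2\le\frac1L\int_0^\infty e^{-t/\delta_0}\psi(t)\,dt\le\frac1L\int_0^\infty\frac{e^{-s/\delta_0}}{\delta_0}\Big(1+\frac{as}2\Big)ds\le\frac{1+a\delta_0}L.\qquad∎$$

**Lemma 4.** *(i) For $\|v\|<1$, $t>0$ and $w\sim\mathcal N(0,I_d)$,*

$$Ef_0(v+\sqrt t\,w)\le f_0(v)\exp\{t\,(n+Q(v))\,(Q(v)-d)_+/2\}.$$

*(ii) If $T\Delta(M)\le\rho$ and $\sqrt N\le\rho\le N$, then $E(Q(u)-d)^2\le21\rho^2$. Moreover, $E\int(\nabla^2f_\eta)_+\le C_1n\rho$ for an absolute constant $C_1$.*

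*Proof.* Write $\gamma(v)=n/(1-\|v\|^2)=n+Q(v)$.

(i) Concavity of the logarithm gives $f_0(y)\le f_0(v)\exp\{-\gamma(v)(\|y\|^2-\|v\|^2)/2\}$ for all $y$. With $x=t\gamma(v)$, a Gaussian integral then gives

$$\frac{Ef_0(v+\sqrt t\,w)}{f_0(v)}\le(1+x)^{-d/2}\exp\Big\{\frac{xQ(v)}{2(1+x)}\Big\}.$$

The claim follows from $\log(1+x)\ge x/(1+x)$.

(ii) By (R1), $Q$ has conditional mean $d+\nu$ and conditional variance

$$\frac{2(d+\nu)^2+n(2d+4\nu)}{n-2}\le20N.$$

Here we used $\nu\le\rho\le N\le n$ and $n\ge7$. This proves the first claim.

Since $n\ge7$, the density $f_\eta$ is $C^2$. Its score is $\eta-\gamma u$, and the Hessian of $-\log f_\eta$ is $\gamma I+2\gamma^2uu^\top/n$. Let $e$ be a unit vector parallel to $\eta$, chosen arbitrarily if $\eta=0$. The part of the score orthogonal to $e$ has squared length at most $\gamma^2\|u\|^2=\gamma Q$. Hence

$$\frac{\nabla^2f_\eta}{f_\eta}\le\{e^\top(\eta-\gamma u)\}^2+\gamma(Q-d).$$

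By the Fisher information identity, the first term has mean at most $E[\gamma(1+2Q/n)]$. Put $Y=(Q-d)_+$, so that $Q\le n+Y$. Then

$$E\int(\nabla^2f_\eta)_+\le E[(2n+Y)(2Y+3)]\le C_1n\rho,$$

because $EY^2\le21\rho^2$ and $1\le\rho\le n$. ∎

### A.3 Proof of Theorem 1

The URE move commutes with orthogonal maps, and $p(u^*)$ is uniform on $(0,\lambda)$ independently of $u$. It therefore maps any spherically symmetric measure on $\{p>\lambda\}$ to a multiple of $f_0\mathbf 1\{p\le\lambda\}/\lambda$, with the same total mass. We use this fact in Steps I and II.

**Step I: part (i).** For an efficient $M$, Lemma 1 gives $\eta=0$, so $P(p(u)\le\lambda)=\lambda$. Perform the moves for this fixed $M$. By the fact above,

$$P(p(u)>\lambda,\ u_i^*\notin A_M)\le P(u\notin A_M)/\lambda=P(\hat M\ne M)/\lambda.$$

A union bound over the original run and the $B$ reruns proves (i).

**Step II: an expectation bound.** Put $\beta=\Phi(z_\lambda-h)$ and fix $\epsilon>0$. Take $R_M=\{p\le\lambda\}$ and

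$$\omega(u)=\mathbf 1\{p(u)>\lambda\}\Big[\exp\big\{h\,\Phi^{-1}(1-p(u))-h^2/2\big\}+\epsilon\Big].$$

Since $p$ is uniform under $f_0$, we have $\int\omega f_0\le\beta+\epsilon$. Thus (2) holds with $c=(\beta+\epsilon)/\lambda$, and Lemma 2 gives

$$E\,\mathcal E_{\hat M}\le\frac{\beta+\epsilon}\lambda\,P(p(u)\le\lambda).\tag{3}$$

**Step III: a pointwise bound.** Let $q$ be the conditional probability that one rerun reproduces $\hat M$, and put $\delta=B^{-1/2}+(N/T)^{1/4}$. For the selected model, define

$$\Omega=\big\{p(u)>\lambda,\quad q\ge1-\delta,\quad\|\eta\|^2\ge(1-\delta)\,h\,(T-k)\sqrt{2d}\,\big\}.$$

We claim that $\mathcal E_{\hat M}\ge(1-\beta)/\lambda-o(1)$ on $\Omega$, uniformly over algorithms and parameters. It suffices to prove this along an arbitrary deterministic sequence of configurations $(k,u,\eta,A_M)$ satisfying the three conditions.

Put

$$x(u)=\frac{(T-k)\|u\|^2-d}{\sqrt{2d}},\qquad h_N=\frac{\|\eta\|^2}{(T-k)\sqrt{2d}}.$$

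Under $f_0$, $\|u\|^2$ has the $\mathrm{Beta}(d/2,(T-N)/2)$ law. Since $d\to\infty$ and $N/T\to0$, the null law of $x(u)$ tends to $\mathcal N(0,1)$. Passing to a subsequence, we may assume that

$$x(u)\to x\in[-\infty,z_\lambda],\qquad h_N\to h'\in[h,\infty].$$

Also, $x(u^*)$ converges in law to a standard normal variable $X'$ conditioned to exceed $z_\lambda$.

Write $u^*=u+\ell w$ and $y=\ell\|w\|\sqrt{T-k}$. The condition $p(u)>\lambda$ gives $(T-k)\|u\|^2=O(d)$. Expanding $\|u^*\|^2$ therefore gives

$$y^2+y\,O_p(1)=\sqrt{2d}\,\{x(u^*)-x(u)\}.$$

The right side diverges in probability, and $\|w\|^2/d\to1$. Consequently,

$$\eta^\top(u^*-u)=\sqrt{2h_N\{x(u^*)-x(u)\}}\ \xi\,(1+o_p(1)),$$

where $\xi=\eta^\top w/\|\eta\|$ is standard normal and independent of $x(u^*)$. The indicator in $\mathcal E_{\hat M}$ tends to one in probability.

If $x=-\infty$ or $h'=\infty$, the exponent diverges to $+\infty$ with probability tending to $1/2$. Since $\omega\ge\epsilon$, we get $\mathcal E_{\hat M}\to\infty$. Otherwise, Fatou's lemma and $X'>x$ give

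$$\liminf\mathcal E_{\hat M}\ge e^{hx-h^2/2}\,Ee^{h'(X'-x)}\ge Ee^{hX'-h^2/2}=\frac{1-\beta}\lambda.$$

This proves the claim.

**Step IV: part (ii).** The events $\Omega$ and $\{p(u)\le\lambda\}$ are disjoint. By (3) and Step III,

$$(1-\beta-o(1))\,P(\Omega)\le(\beta+\epsilon)\{1-P(\Omega)\},$$

so $P(\Omega)\le\beta+\epsilon+o(1)$.

By Lemma 1, a certification with $\nu(\hat M)\ge h\sqrt{2d}$ outside $\Omega$ requires $\zeta<1-\delta$ or $q<1-\delta$. The first event has probability $o(1)$ by (R2). Certification on the second has probability at most $(1-\delta)^B=o(1)$. Letting $\epsilon\downarrow0$ proves (ii).

**Step V: part (iii).** This is the classical spherical prior argument. Fix $h'>h$. Take $\mu_M=0$, and let $\mu_U$ be uniform on the sphere $T\|\mu_U\|^2=h'\sqrt{2d}$. The likelihood ratio against $\mu=0$ is increasing in $\|\hat\mu_U\|$. By the Neyman–Pearson lemma, the chi-square test minimizes the average probability of certification. Its limiting value is $\Phi(z_\lambda-h')$.

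Since $\hat s_M\to0$ in probability, we have $\nu(M)\ge h\sqrt{2d}$ with probability tending to one. Let $h'\downarrow h$. ∎

### A.4 Proof of Theorem 2

Let $R_M=\{v:\|v\|<1,\ Q(v)\le d+K\rho\}$. Define $q$ and $m$ as in Lemma 3, with $S=A_M\cap R_M$.

Put $\kappa=\lambda/24$ and $s=\kappa^2/16$. Choose $K$, then $\tau$, then $L$, so that

$$K(K+2)\tau\le1,\qquad\max\Big\{\frac{21}{K^2},\ \sqrt{2C_1\tau},\ \frac{1+C_1\tau}{Ls^2}\Big\}\le\frac\lambda8.$$

Given the data and the seed, $E(\hat q-q)^2\le1/B$ and $E\|\hat m-m\|^2\le N/B$. For $C$ large enough, Chebyshev's inequality shows that

$$|\hat q-q|\le\kappa\quad\text{and}\quad\|\hat m-m\|\le s\tag{4}$$

hold except with probability $\lambda/4$.

**Step I: part (i).** On $R_M$ we have $n+Q\le(K+2)n$. By Lemma 4(i), when $u$ has density $f_0$, the density of $u^*$ on $R_M$ is at most

$$f_0\cdot E\exp\{t\,K(K+2)\,n\rho/2\}\le2f_0.$$

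The last inequality holds because $t$ is a mixture of exponentials with means at most $\tau/(n\rho)$. Lemma 2 therefore applies with $\omega=1$ and $c=2$. By Markov's inequality, $\mathcal E_{\hat M}\le8/\lambda$ except with probability $\lambda/4$.

Suppose that the model is certified and (4) holds. Then $q\ge\kappa$ and $\|m\|\le\kappa^2/4$. If $\eta=0$, the bound on $\|\eta\|$ below is trivial, so assume $\eta\ne0$. Condition on the data and the seed, and consider a fresh move with success indicator $I$. Put $\xi=\eta^\top w/\|\eta\|$.

Since $P(|\xi|\le x)\le x$, we have

$$E[I|\xi|]\ge\int_0^\infty(q-x)_+\,dx\ge\frac{\kappa^2}2.$$

It follows that $E[I\xi_+]\ge\frac12(\kappa^2/2-\|m\|)\ge2s$, and hence $E[I\xi\mathbf 1\{\xi\ge s\}]\ge s$. The Cauchy–Schwarz inequality gives $P(I=1,\ \xi\ge s)\ge s^2$.

Put $t_1=e^{-L}\delta_0s^2/2$. Then $P(t<t_1)\le s^2/2$, so

$$\mathcal E_{\hat M}=E\big[Ie^{\sqrt t\,\|\eta\|\xi}\big]\ge\frac{s^2}2\exp\{s\sqrt{t_1}\,\|\eta\|\}.$$

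Combined with $\mathcal E_{\hat M}\le8/\lambda$, this gives $\|\eta\|^2\le C_2n\rho$, where $C_2$ depends only on $\lambda$.

There is also a constant $c_\lambda>0$ with $P(\zeta<c_\lambda)\le\lambda/4$ whenever $T\ge2N+8$. For large $T$ this follows from (R2). Only finitely many pairs $(N,T)$ remain, and $\zeta>0$ almost surely for each.

By Lemma 1, outside an event of probability $3\lambda/4$, certification implies $\nu(\hat M)\le C_2\rho/c_\lambda$. This proves (i).

**Step II: part (ii).** Fix $M$ with $T\Delta(M)\le\rho$. Suppose that $\hat M=M$, that (4) holds, and that the model is not certified. Then at least one of the following events occurs:

- $Q(u)>d+K\rho$;
- $u\in S$ and $q(u)\le3\kappa$;
- $\|m(u)\|>s$.

The first event has probability at most $21/K^2$ by Lemma 4(ii). For the other two, apply Lemma 3 given $\mathcal G_M$ with $f=f_\eta$, and take expectations. Lemma 4(ii) gives $\delta_0\,Ea\le C_1\tau$. Jensen's and Markov's inequalities then yield

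$$P(\hat M=M,\ \text{not certified})\le\frac\lambda4+\frac{21}{K^2}+3\kappa+\sqrt{2C_1\tau}+\frac{1+C_1\tau}{Ls^2}\le\lambda.\qquad∎$$

### A.5 Proof of Theorem 3

Let $S$ be a uniformly random set of $k$ assets. Put $\mu=a\mathbf 1_S/\sqrt T$, where $a^2=\epsilon\log(N/4k)$, so that $\|\mu\|\le1$.

Let the algorithm draw $\hat M$ from the posterior of $S$ given $X$. Then $(X,\hat M)$ has the same law as $(X,S)$. Since $S$ is efficient, a blind test certifies $\hat M$ with probability at least $1-\lambda$.

The mutual information between $S$ and $\hat M$ is at most that between $S$ and $X$, which is at most $ka^2/2$. If $S$ and $\hat M$ were independent, the event $|S\cap\hat M|\ge k/2$ would have probability at most $2^k(k/N)^{k/2}$. Fano's inequality therefore gives

$$P(|S\cap\hat M|\ge k/2)\le\frac{ka^2/2+\log2}{(k/2)\log(N/4k)}\le\epsilon+\frac2k.$$

Outside this event, $T\Delta(\hat M)=a^2|S\setminus\hat M|\ge a^2k/2$. The stated bound thus holds on average over $S$, and hence for some $S$. ∎

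### A.6 Proof of Theorem 4

Put $\theta=\sqrt T\mu$. The statistic $y=\sqrt T\hat\mu\sim\mathcal N(\theta,I)$ is sufficient. Form $\lfloor N^{1/3}\rfloor$ disjoint blocks of $r=\lfloor N^{2/3}\rfloor$ assets, and set $\theta=0$ elsewhere. The prior below uses Shannon's random coding construction at its critical rate.

**Step I: one block.** Fix words $c_1,\dots,c_D\in\{0,1\}^r$. With probability $1/2$, draw the block's mean uniformly from $\{0,1\}^r$. Otherwise, draw it uniformly from the $D$ words.

Let $\bar f$ be the density of the block's observation $y$ under the first component, and let $\phi$ be the standard normal density on $\mathbb R^r$. Put $W_l=\phi(y-c_l)/\{D\bar f(y)\}$. The posterior weights of the first component and of word $l$ are proportional to $1$ and $W_l$.

Call the block *critical* if $\sum_lW_l\le5$ and, for some $l$,

$$W_l\ge1\quad\text{and}\quad|J_l|\ge r/5,\qquad\text{where } J_l=\{j:c_{lj}=0,\ y_j\ge0\}.$$

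Draw the words independently and uniformly, and suppose the mean is $c_1$. Then $\log(DW_1)$ is a sum of $r$ i.i.d. continuous variables with finite variance and mean $\iota>0$. Take $D=\lceil e^{r\iota}\rceil$. We have three estimates:

- By (R3), $P(1\le W_1\le3)\ge c'/\sqrt r$ for some absolute $c'>0$.
- The size $|J_1|$ is binomial with mean $r/4$, so $P(|J_1|<r/5)$ is exponentially small.
- Given $(c_1,y)$, the sum $\sum_{l>1}W_l$ has mean at most one, so it is at most two with probability at least $1/2$.

Hence some fixed list of words makes the block critical with probability at least $c'/(8\sqrt r)$ for large $r$.

**Step II: the algorithm.** Use this prior independently in every block, which ensures $\|\mu\|\le1$. There are at least $\sqrt r/2$ blocks, so some block is critical with probability at least $c''=1-e^{-c'/16}$.

The algorithm finds the first critical block and its first qualifying word $l$, and selects every asset outside $J_l$. If no block is critical, it returns the empty model.

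Suppose that a critical block exists. Word $l$ has posterior weight at least $1/6$, and under it $\hat M$ is efficient. The first component also has posterior weight at least $1/6$. Under that component, the coordinates in $J_l$ are conditionally independent, and each equals one with probability

$$\frac{e^{y_j-1/2}}{1+e^{y_j-1/2}}\ge\frac13.$$

Thus, for large $r$, the gap $T\Delta(\hat M)=\sum_{j\in J_l}\theta_j^2$ is at least $r/20$ with posterior probability at least $1/12$.

Either decision is therefore wrong with posterior probability at least $1/12$. The two error probabilities sum to at least $c''/12$ on average over the prior, and hence for some $\mu$. ∎

### A.7 Linear Regression

Consider a Gaussian regression with a fixed full-rank $T\times N$ design and unknown variance $\sigma^2$. Let $e$ be the residual from model $M$. Let $u$ collect the coordinates of $e/\|e\|$ in the part of the column space orthogonal to that model.

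Condition on the fitted values, on $\|e\|$ and on the direction of the full-model residual. Then $u$ has density $f_\eta$ with $\|\eta\|^2=\|e\|^2\nu/\sigma^2$, where $\nu$ is the noncentrality of the $F$-test. Lemma 1 thus holds with $\zeta=\mathrm{RSS}_{\rm full}/(T\sigma^2)$, and (R1) is the usual $F$ law. Since $T\zeta\sim\chi^2_{T-N}$, the two bounds on $\zeta$ used above also hold. The proofs of Theorems 1 and 2 therefore apply, with $\nu$ in place of $T\Delta$.
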